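# A SHORT PROOF OF TWO LOWER BOUNDS FOR SINGULAR SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren (J. Math. Inequal. 15 (2021), 143–150) obtained two minimax lower bounds, under any unitarily invariant norm, for estimating an $r$-dimensional singular subspace of a perturbed $p_1\times p_2$ matrix with $2r\leqslant\min(p_1,p_2)$. We prove both from a reflection symmetry of the observed matrix, without computing its singular vectors. The constants improve from $1/\sqrt{10+2\sqrt5}$ to $1/\sqrt5$ and from $1/(2\sqrt2)$ to $1/2$. Ren's statements need a condition on the perturbation levels that is implicit in his proof. Ours contain his under that condition and use a reduced perturbation level otherwise.

*Mathematics subject classification (2020):* 15A18, 15A42, 15A60.

*Keywords and phrases:* Minimax lower bound, singular subspace, $\sin\Theta$ distance, unitarily invariant norm, reflection.

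## 1. Introduction

We first fix the notation, which follows [4]. Put $a\wedge b:=\min(a,b)$, and assume throughout that $1\leqslant r\leqslant\frac12(p_1\wedge p_2)$. The set of complex $p\times r$ matrices with orthonormal columns is $\mathbb O_{p,r}$. For $V\in\mathbb O_{p,r}$, let $\mathbb P_V=VV^H$ and choose $V_\perp$ so that $[V\ V_\perp]$ is unitary. For $V,W\in\mathbb O_{p,r}$, the diagonal matrix $\Theta(V,W)=\Theta(W,V)$ lists the principal angles, whose cosines are the singular values of $V^HW$.

The spectral norm is $\|\cdot\|_2$, and $\|\cdot\|$ is an arbitrary unitarily invariant norm. As usual, it is applied to matrices of different sizes through their nonzero singular values. The only result quoted in our proofs is the textbook inequality ([6, Theorem II.3.9])

$$\|BAC\|\leqslant\|B\|_2\,\|A\|\,\|C\|_2. \tag{1}$$

One observes $\hat X=X+Z$, where $X,Z\in\mathbb C^{p_1\times p_2}$ and $\sigma_r(X)>\sigma_{r+1}(X)$. Let $U\in\mathbb O_{p_1,r}$ and $V\in\mathbb O_{p_2,r}$ span the leading left and right singular subspaces of $X$, and set

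$$Z_{12}=\mathbb P_UZ\,\mathbb P_{V_\perp},\qquad Z_{21}=\mathbb P_{U_\perp}Z\,\mathbb P_V.$$

Given $\alpha>0$ and $\beta,z_{12},z_{21},\tilde z_{12},\tilde z_{21}\geqslant0$, the class $\mathscr H$ consists of the pairs $(X,Z)$ with

$$\sigma_r(U^H\hat XV)\geqslant\alpha,\quad \|U_\perp^H\hat XV_\perp\|_2\leqslant\beta,\quad \|Z_{ij}\|_2\leqslant z_{ij},\quad \|Z_{ij}\|\leqslant\tilde z_{ij}\quad(ij=12,21). \tag{2}$$

We study the minimax error

$$\mathcal E:=\inf_{\tilde V}\ \sup_{(X,Z)\in\mathscr H}\|\sin\Theta(V,\tilde V)\|,$$

where $\tilde V\in\mathbb O_{p_2,r}$ ranges over all functions of $\hat X$. Our constructions are real, so our bounds also hold when $X$ and $Z$ are required to be real.

Cai and Zhang treated real matrices and two particular norms.

**THEOREM 1.** ([1, Theorem 2]) *Let $\|\cdot\|$ be the spectral norm with $\tilde z_{ij}=z_{ij}$, or the Frobenius norm with $\tilde z_{ij}\leqslant\sqrt r\,z_{ij}$. If $\alpha^2>\beta^2+z_{12}^2+z_{21}^2$, then*

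$$\mathcal E\geqslant\frac1{8\sqrt{10}}\left(\frac{\alpha\tilde z_{12}+\beta\tilde z_{21}}{\alpha^2-\beta^2-z_{12}^2\wedge z_{21}^2}\wedge\|I_r\|\right).$$

Ren passed to general unitarily invariant norms. Part (i) below is his main theorem.

**THEOREM 2.** ([4, Theorems 3 and 4]) *Suppose that*

$$\tilde z_{12}\geqslant z_{12}\|I_r\|. \tag{3}$$

*(i). If $\alpha^2>\beta^2+z_{12}^2+z_{21}^2$, then*

$$\mathcal E\geqslant\frac1{\sqrt{10+2\sqrt5}}\left(\frac{\alpha z_{12}}{\alpha^2-\beta^2-z_{12}^2}\wedge1\right)\|I_r\|.$$

*(ii). If $\alpha^2\leqslant\beta^2+z_{12}^2\wedge z_{21}^2$, then $\mathcal E\geqslant\frac1{2\sqrt2}\|I_r\|$.*

**REMARK 1.** Condition (3) is not printed in [4], but it is used there when a pair with $\|Z_{12}\|=z_{12}\|I_r\|$ is placed in $\mathscr H$. It cannot simply be omitted. Take $\alpha>\beta$, $z_{12}>0$ and $\tilde z_{12}=\tilde z_{21}=0$. For every pair in $\mathscr H$, the matrix $\hat X$ is then block diagonal in the bases $[U\ U_\perp]$ and $[V\ V_\perp]$, and by (2) its leading right singular subspace is spanned by $V$. Thus $\mathcal E=0$, whereas the bounds in Theorem 2 are positive.

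To cover all values of $\tilde z_{12}$ and $\tilde z_{21}$, we define

$$w_{ij}:=z_{ij}\wedge\frac{\tilde z_{ij}}{\|I_r\|}\qquad(ij=12,21).$$

Condition (3) says exactly that $w_{12}=z_{12}$. The next theorem therefore contains Theorem 2(i), with a weaker gap hypothesis and a larger constant.

**THEOREM 3.** *Let $r\leqslant\frac12(p_1\wedge p_2)$ and $\alpha^2>\beta^2+w_{12}^2$. Then, for every unitarily invariant norm,*

$$\mathcal E\geqslant\frac1{\sqrt5}\left(\frac{\alpha w_{12}}{\alpha^2-\beta^2-w_{12}^2}\wedge1\right)\|I_r\|.$$

The same argument improves Theorem 2(ii), and it extends Theorem 1 to all unitarily invariant norms.

**THEOREM 4.** *Let $r\leqslant\frac12(p_1\wedge p_2)$. The following hold for every unitarily invariant norm.*

*(i). If $\alpha^2\leqslant\beta^2+w_{12}^2$, then $\mathcal E\geqslant\frac12\|I_r\|$.*

*(ii). If $\alpha^2>\beta^2+z_{12}^2+z_{21}^2$, then*

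$$\mathcal E\geqslant\frac1{\sqrt{13}}\left(\frac{\alpha w_{12}+\beta w_{21}}{\alpha^2-\beta^2-z_{12}^2\wedge z_{21}^2}\wedge1\right)\|I_r\|.$$

**REMARK 2.** The only earlier proof of Theorem 2 known to us is Ren's, which takes its construction from Cai and Zhang [2]. It uses two pairs in $\mathscr H$ with the same sum. One is read off from the blocks of $\hat X$, and the other is built from the SVD of $\hat X$. The latter requires solving an eigenvalue problem, estimating a nested radical, and checking (2) through singular value inequalities. Part (ii) needs a further lemma on singular vectors.

We keep the two-point scheme and the block pair, and take the mirror image of that pair as the second one. It lies in $\mathscr H$ automatically, and its distance from the first is read off from one matrix entry. All the steps just listed are then unnecessary.

Reflecting so as to fix the perturbed matrix is an idea from Davis and Kahan's proof of the $\sin2\Theta$ theorem ([3, Section 7]; see also [5, Section 2]), where it gives an upper bound for self-adjoint operators. Here we use a two-sided version for a lower bound, and write the reflections directly as normalized trace-free parts of two Gram matrices.

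## 2. Proof of Theorem 3

The triangle inequality for the $\sin\Theta$ distance is known (see [4, Lemma 2]). We include a proof to keep the argument self-contained.

**LEMMA 1.** *For $V,W,Y\in\mathbb O_{p_2,r}$,*

$$\|\sin\Theta(V,W)\|\leqslant\|\sin\Theta(V,Y)\|+\|\sin\Theta(Y,W)\|.$$

*Proof.* Since $(V_\perp^HW)^H(V_\perp^HW)=I_r-(V^HW)^H(V^HW)$, we have $\|\sin\Theta(V,W)\|=\|V_\perp^HW\|$, and likewise for the other two pairs. Now take norms in

$$V_\perp^HW=(V_\perp^HY)(Y^HW)+(V_\perp^HY_\perp)(Y_\perp^HW)$$

and use (1). $\square$

All our bounds follow from one proposition.

**PROPOSITION 1.** *Let $a\geqslant\alpha$, $0\leqslant b\leqslant w_{12}$ and $0\leqslant c\leqslant w_{21}$. Put*

$$g=ab+\beta c,\qquad\delta=a^2+c^2-b^2-\beta^2,\qquad\rho=\sqrt{\delta^2+4g^2}.$$

*If $\rho>0$, then $\mathcal E\geqslant(g/\rho)\|I_r\|$.*

*Proof.* Let $M=\begin{bmatrix}a&b\\c&\beta\end{bmatrix}$ and $\tau=\operatorname{tr}(M^TM)$, and define

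$$R=\frac{2M^TM-\tau I_2}{\rho}=\frac1\rho\begin{bmatrix}\delta&2g\\2g&-\delta\end{bmatrix},\qquad L=\frac{2MM^T-\tau I_2}{\rho}. \tag{4}$$

The matrix $R$ is symmetric and orthogonal. So is $L$, because $MM^T$ and $M^TM$ are symmetric with the same eigenvalues. Associativity gives $LM=MR$, that is, $LMR^T=M$. Hence the matrices

$$\hat X=\begin{bmatrix}aI_r&bI_r&0\\cI_r&\beta I_r&0\\0&0&0\end{bmatrix},\qquad P=\begin{bmatrix}L\otimes I_r&0\\0&I_{p_1-2r}\end{bmatrix},\qquad Q=\begin{bmatrix}R\otimes I_r&0\\0&I_{p_2-2r}\end{bmatrix}$$

satisfy $P\hat XQ^T=\hat X$, with $P$ and $Q$ orthogonal.

Let $U$ and $V$ be the first $r$ columns of $I_{p_1}$ and $I_{p_2}$, and set $X=aUV^T$ and $Z=\hat X-X$. Up to zero rows and columns, the matrices $U^H\hat XV$, $U_\perp^H\hat XV_\perp$, $Z_{12}$, $Z_{21}$ are $aI_r$, $\beta I_r$, $bI_r$, $cI_r$. Thus $(X,Z)\in\mathscr H$.

Conditions (2) are unchanged by orthogonal changes of coordinates, so $(PXQ^T,PZQ^T)\in\mathscr H$ too. This pair has the same sum $\hat X$, and its leading right singular subspace is spanned by $QV$. Since $V^TQV=(\delta/\rho)I_r$, every principal angle between $V$ and $QV$ has sine $2g/\rho$.

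Any estimator returns the same $\tilde V$ for both pairs. By Lemma 1,

$$\|\sin\Theta(V,\tilde V)\|+\|\sin\Theta(QV,\tilde V)\|\geqslant\|\sin\Theta(V,QV)\|=\frac{2g}{\rho}\|I_r\|. \tag{5}$$

One of the two errors is therefore at least $(g/\rho)\|I_r\|$. $\square$

To prove Theorem 3, take $(a,b,c)=(\alpha,w_{12},0)$. Then $g=\alpha w_{12}$ and $\delta=\alpha^2-\beta^2-w_{12}^2>0$. As $0<\rho\leqslant\sqrt5\max(\delta,g)$, Proposition 1 gives

$$\mathcal E\geqslant\frac1{\sqrt5}\left(\frac g\delta\wedge1\right)\|I_r\|.\qquad\square$$

## 3. Proof of Theorem 4

(i). Take $a=\sqrt{\beta^2+w_{12}^2}\geqslant\alpha$, $b=w_{12}$ and $c=0$, so that $\delta=0$. If $w_{12}>0$, then $\rho=2g>0$, and Proposition 1 gives the claim.

If $w_{12}=0$, then $M=\beta I_2$. Replace (4) by $L=R=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. These matrices are orthogonal and satisfy $LMR^T=M$, so the proof of Proposition 1 applies with $V^TQV=0$. The right side of (5) becomes $\|I_r\|$, and again $\mathcal E\geqslant\frac12\|I_r\|$.

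(ii). Put $D=\alpha^2-\beta^2-z_{12}^2\wedge z_{21}^2$. The hypothesis says that $D>\max(z_{12}^2,z_{21}^2)$. Take $(a,b,c)=(\alpha,w_{12},w_{21})$. Then $g=\alpha w_{12}+\beta w_{21}$ and

$$0<\delta\leqslant\alpha^2-\beta^2+z_{21}^2\leqslant D+2z_{21}^2\leqslant3D.$$

Hence $0<\rho\leqslant\sqrt{9D^2+4g^2}\leqslant\sqrt{13}\max(D,g)$, and Proposition 1 gives

$$\mathcal E\geqslant\frac1{\sqrt{13}}\left(\frac gD\wedge1\right)\|I_r\|.\qquad\square$$

## REFERENCES

[1] T. T. CAI AND A. ZHANG, *Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics*, Ann. Statist. 46 (2018), 60–89.

[2] T. T. CAI AND A. ZHANG, *Supplement to "Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics"*, 2018, doi:10.1214/17-AOS1541SUPP.

[3] C. DAVIS AND W. M. KAHAN, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970), 1–46.

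[4] C. REN, *Two lower bounds about singular subspaces*, J. Math. Inequal. 15 (2021), 143–150.

[5] A. SEELMANN, *Notes on the $\sin2\Theta$ theorem*, Integral Equations Operator Theory 79 (2014), 579–597; arXiv:1310.2036.

[6] G. W. STEWART AND J.-G. SUN, *Matrix Perturbation Theory*, Academic Press, Boston, 1990.
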